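# How Large Must the Nodes of Gaussian Belief Propagation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation can be run on clusters of variables (GaBP-m). Enlarging the clusters is a standard response to divergence, and the algorithm is exact once they form a tree. We determine when clusters of bounded size are enough. On a class of bounded-degree graphs, such clusters can make GaBP-m converge for all models of bounded range and bounded condition number if and only if the class has asymptotic dimension at most one. In that case a single clustering serves all these models, with any prescribed convergence rate and any prescribed accuracy of the marginal covariances. No walk-summability assumption is needed, and the treewidth may be almost linear in the number of variables. Lattices of dimension $d\ge2$ lie at the other extreme. We construct nearest-neighbor models of bounded condition number on which, for every clustering, GaBP-m is either exact or has neither a positive definite nor a stable fixed point. On a lattice of side $\ell$, the first alternative requires a cluster of order $\ell^{d-1}$ variables, which is the size needed by a junction tree.

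**Keywords:** belief propagation, Gaussian distributions, clustering, graph covers, asymptotic dimension, treewidth

## 1. Introduction

Let $\mathbf X:k\times1$ be a Gaussian vector with precision matrix $\mathbf S=[s_{uv}]$ and potential vector $\boldsymbol b$, whose components sit at the vertices of a connected graph $G=(V,E)$. A *clustering* is a partition of $V$ into sets $\mathcal C_1,\dots,\mathcal C_p$, which need not be connected. Its *width* is $\max_i|\mathcal C_i|$. We study the smallest width at which belief propagation between the clusters converges.

For clusters of size one, convergence is guaranteed by diagonal dominance (Weiss and Freeman, 2001) and, more generally, by walk-summability (Malioutov et al., 2006). Ruozzi and Tatikonda (2013) explain divergence through graph covers, and Su and Wu (2015) give necessary and sufficient conditions for a given model. Other work restores convergence by changing the updates (Johnson et al., 2009; Kamper et al., 2018).

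Kamper et al. (2019) keep the updates and enlarge the nodes. They prove that the resulting algorithm, GaBP-m, converges when $\mathbf S$ is walk-summable after a block-diagonal preconditioning. They also give an example in which clustering removes divergence, and simulations in which it improves the variances. Vats and Moura (2012) report similar gains in accuracy and propose a heuristic for choosing clusters. Watanabe (2026) studies the fixed points of the precision updates through the universal cover. For vector-valued nodes he gives a uniqueness criterion whose hypothesis is weaker than preconditioned walk-summability.

These convergence criteria take the nodes as given. They leave open the question that motivates larger nodes: can a well-conditioned model always be handled by nodes whose size does not grow with $k$? We know of no earlier result that settles this, even on the square lattice. Our answer uses two definitions.

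**Definition 1 (Models on a graph)** *The set $\mathcal M(G,\rho,\kappa)$ consists of the symmetric matrices $\mathbf S$ with $\mathbf I\preceq\mathbf S\preceq\kappa\mathbf I$ such that $s_{uv}=0$ whenever $\mathrm{dist}_G(u,v)>\rho$. We call $\rho$ the range.*

**Definition 2 (Thin clustering)** *A clustering is $r$-thin if no three vertices at pairwise distance at most $r$ lie in three different clusters. The least width of an $r$-thin clustering of $G$ is denoted by $w_r(G)$.*

Thus a thin clustering may have many loops, but three clusters never come together in one place. Our results are:

1. If a clustering is $r$-thin, with $r$ of order $\rho\sqrt\kappa\log(2\kappa/\epsilon)$, then GaBP-m converges on all of $\mathcal M(G,\rho,\kappa)$, at rate $\epsilon$ and with covariance error at most $\epsilon$ (Theorem 1).
2. Every bounded-degree graph carries a model, with range and condition number bounded in terms of $r$ and the degree, that defeats all clusterings narrower than a constant multiple of $w_r(G)$ (Theorem 2).
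3. Consequently, nodes of bounded size suffice exactly on the classes of asymptotic dimension at most one (Theorem 3).
4. On lattices, nearest-neighbor models already force nodes of the order of the treewidth (Theorem 4). On butterfly networks, whose treewidth is at least of order $k/\log k$, nodes of constant size suffice.

The lower bounds allow the clustering to be chosen with full knowledge of the model.

## 2. Preliminaries

This section fixes the algorithm and collects the facts about graphs that we need. Norms are Euclidean or spectral unless marked otherwise.

### 2.1. GaBP-m and its Fixed Points

Write $\mathbf S_{ij}$ and $\boldsymbol b_i$ for the blocks determined by the clusters. The *cluster graph* joins $i\ne j$ when $\mathbf S_{ij}\neq\mathbf 0$, and $\mathcal N_i$ is the set of neighbors of $i$. Starting from zero messages, GaBP-m computes

$$\mathbf P_i^{(n)}=\mathbf S_{ii}+\sum_{t\in\mathcal N_i}\mathbf Q_{ti}^{(n)},\qquad \mathbf P_{ij}^{(n)}=\mathbf P_i^{(n)}-\mathbf Q_{ji}^{(n)},\qquad \mathbf z_i^{(n)}=\boldsymbol b_i+\sum_{t\in\mathcal N_i}\mathbf v_{ti}^{(n)},$$

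$$\mathbf Q_{ij}^{(n+1)}=-\mathbf S_{ji}[\mathbf P_{ij}^{(n)}]^{-1}\mathbf S_{ij},\qquad \mathbf v_{ij}^{(n+1)}=-\mathbf S_{ji}[\mathbf P_{ij}^{(n)}]^{-1}(\mathbf z_i^{(n)}-\mathbf v_{ji}^{(n)}).\tag{1}$$

The vectors $\boldsymbol\mu_i^{(n)}=[\mathbf P_i^{(n)}]^{-1}\mathbf z_i^{(n)}$ estimate the blocks of $\boldsymbol\mu=\mathbf S^{-1}\boldsymbol b$, and $[\mathbf P_i^{(n)}]^{-1}$ estimates $[\mathbf S^{-1}]_{ii}$. We say that GaBP-m *converges* if the messages converge for every $\boldsymbol b$, and all $\mathbf P_i^{(n)}$, all $\mathbf P_{ij}^{(n)}$ and their limits are positive definite.

A *fixed point* is a family of symmetric matrices $\mathbf Q_{ij}$ left unchanged by (1), with all $\mathbf P_i$ and $\mathbf P_{ij}$ invertible. Put $\mathbf A_{ij}=-\mathbf S_{ji}\mathbf P_{ij}^{-1}$. The Jacobian of (1) is then block triangular, with diagonal blocks

$$(\mathcal A\mathbf Y)_{ij}=\mathbf A_{ij}\Big(\sum_{t\in\mathcal N_i\setminus j}\mathbf Y_{ti}\Big)\mathbf A_{ij}',\qquad(\mathbf B\mathbf v)_{ij}=\mathbf A_{ij}\sum_{t\in\mathcal N_i\setminus j}\mathbf v_{ti},$$

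where the $\mathbf Y_{ij}$ are symmetric.

**Definition 3 (Failure)** *A fixed point is proper if all $\mathbf P_i$ and $\mathbf P_{ij}$ are positive definite. It is stable if all eigenvalues of $\mathcal A$ and $\mathbf B$ have real part less than one. GaBP-m fails if it has no proper fixed point and no stable fixed point.*

Failure excludes convergence, and it says more. No initialization, schedule or damping can lead to a fixed point at which the Gaussian integrals defining the messages and beliefs exist. If indefinite matrices are tolerated, there is still no damping factor that makes a fixed point of (1) linearly attracting.

### 2.2. Computation Trees and Covers

The *Markov graph* $H(\mathbf S)$ joins $u\neq v$ when $s_{uv}\ne0$. A *cover* of a graph $H$ is a graph $\tilde H$ with a map onto $H$ that is bijective on each neighborhood. It is *trivial* if it is a disjoint union of copies of $H$. The *lift* of $\mathbf S$ to a cover of $H(\mathbf S)$ copies the entries of $\mathbf S$ to the vertices and edges above them. An infinite lift is called positive semidefinite if its quadratic form is non-negative on finitely supported vectors.

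Take the universal covering tree of each component of the cluster graph. Put a copy of $\mathcal C_i$ and $\mathbf S_{ii}$ at each node above $i$, and put $\mathbf S_{ij}$ on each edge above $ij$. We call the resulting matrix $\tilde{\mathbf S}$ the *unwrapped model*. It is the lift of $\mathbf S$ to a cover of $H(\mathbf S)$.

Restricting $\tilde{\mathbf S}$ and the copied potentials to the nodes within distance $n$ of a node above $i$ gives a computation tree. If its precision matrix is positive definite, the marginal at its root has mean $\boldsymbol\mu_i^{(n)}$ and precision $\mathbf P_i^{(n)}$ (Kamper et al., 2019, Equations 10 and 11).

A walk on $V$ determines a sequence of clusters. We *reduce* this sequence by repeatedly replacing $i,i$ or $i,j,i$ by $i$. A closed walk is *contractible* if its sequence reduces to a single cluster. This depends only on the clustering. We use three immediate facts:

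- A closed walk of $H(\mathbf S)$ is contractible exactly when its lifts to the unwrapped model are closed.
- A triangle is contractible exactly when it meets at most two clusters.
- If filling in some contractible cycles makes a graph simply connected, then all its closed walks are contractible.

### 2.3. Notes on Asymptotic Dimension and Treewidth

A class of graphs has *asymptotic dimension at most one* if, for every $r$, its members can be covered by sets of uniformly bounded diameter so that each ball of radius $r$ meets at most two sets (Gromov, 1993; Bonamy et al., 2024, Section 1.8).

**Lemma 1** *A class of bounded degree has asymptotic dimension at most one if and only if $w_r$ is bounded on it for every $r$.*

**Proof** Given sets as in the definition, shrink them to a partition. It is $r$-thin, and its width is bounded because the degree is. Conversely, take a $2r$-thin clustering of width $m$. Split each cluster into the pieces that are connected by steps of length at most $2r$. These have diameter at most $2rm$. A ball of radius $r$ meets at most two clusters, and at most one piece of each. ■

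We write $\mathrm{tw}$ for treewidth. The next lemma is a version of Seese's (1985) bound for tree-partitions.

**Lemma 2** *Let $K$ be a connected graph on a subset of $V$. If all closed walks of $K$ are contractible, the clustering has width at least $(\mathrm{tw}(K)+1)/2$.*

**Proof** Fix a vertex $o$ of $K$, and map each $u$ to the reduced sequence of a walk from $o$ to $u$. By assumption the choice of walk does not matter. The reduced sequences form a rooted tree, and adjacent vertices have equal or adjacent images. Each fiber lies in one cluster. Assigning to each node the union of its own fiber and its parent's fiber gives a tree decomposition of $K$. ■

Every graph $K$ on $k$ vertices has a set of at most $\mathrm{tw}(K)+1$ vertices whose removal leaves components of size at most $k/2$ (Robertson and Seymour, 1986). Suppose we join every ordered pair of vertices by a walk, with no vertex on more than $\theta k^2$ walks. At least half of the walks meet that set, so

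$$\mathrm{tw}(K)+1\ge 1/(2\theta).\tag{2}$$

On the lattice $[\ell]^d$, correcting one coordinate at a time gives $\theta=d\ell^{1-d}$. Hence

$$\mathrm{tw}([\ell]^d)+1\ge \ell^{d-1}/(2d).\tag{3}$$

## 3. Failure of GaBP-m as a Property of Covers

Here we develop the tools for the lower bounds. We first reduce failure to a property of the unwrapped model. We then construct models that detect every place where three clusters meet.

### 3.1. A Criterion for Failure

**Proposition 1** *If $\mathbf S$ is positive definite and $\tilde{\mathbf S}$ is not positive semidefinite, then GaBP-m fails.*

The proof is in Appendix A. The statement about proper fixed points is the familiar computation tree obstruction of Malioutov et al. (2006) and Ruozzi and Tatikonda (2013). To exclude indefinite stable fixed points, we count negative eigenvalues on covers of large girth.

A block-diagonal preconditioner acts on $\tilde{\mathbf S}$ by congruence, so it cannot remove the obstruction.

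### 3.2. Family Models

Divide a set of variables into *parents* and *children*. Give each child $y$ a *family* $F_y$, consisting of $y$ and some parents. Suppose that each parent belongs to at most $D$ families. The associated *family model* is

$$\mathbf S=\mathbf I+(D+3)\mathbf M,\qquad \mathbf M=\sum_y\mathbf 1_{F_y}\mathbf 1_{F_y}'.\tag{4}$$

When the children are eliminated from $\mathbf M$, the direct interaction between two parents cancels against their interaction through the children. On a cover, these two routes may end at different copies of a parent, and the cancellation is then lost.

**Lemma 3** *If a lift of a family model is positive semidefinite, then every triangle inside a family lifts to triangles.*

**Proof** It suffices to show that two distinct neighbors $u,u'$ of a lifted child are adjacent. Suppose they are not. Let $c\geq1$ be the number of lifted children adjacent to both, and let $D_u,D_{u'}\le D$ be the numbers adjacent to each.

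Let $\mathbf f$ equal $1$ at $u$, $-1$ at the children adjacent to $u$, and $0$ elsewhere. Define $\mathbf g$ in the same way from $u'$. The lift $\tilde{\mathbf M}$ has diagonal entry $D_u$ at $u$ and $1$ at each child. It has entry $1$ on each parent–child edge, and no two children are adjacent. Therefore

$$\mathbf f'\tilde{\mathbf M}\mathbf f=D_u-2D_u+D_u=0,\qquad \mathbf g'\tilde{\mathbf M}\mathbf g=0,\qquad \mathbf f'\tilde{\mathbf M}\mathbf g=0-c-c+c=-c.$$

The lifted quadratic form of $\mathbf S$ at $\mathbf f+\mathbf g$ thus equals

$$(2+D_u+D_{u'}+2c)-2(D+3)c\le-2,$$

a contradiction. ■

### 3.3. Rigid Models

**Definition 4 (Rigidity)** *A positive definite matrix is rigid if its Markov graph is connected and its lift to every non-trivial cover is not positive semidefinite.*

Let $K$ be the graph of a finite, simply connected, two-dimensional simplicial complex in which every edge lies in a face. Take its vertices as parents, and give each face a child whose parents are the three corners. Denote the Markov graph of this family model by $K^+$. Filling in the triangles inside the families makes $K^+$ simply connected. By Lemma 3, the model is therefore rigid.

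Rigidity can be transferred from a minor to the graph containing it. Recall that $H_0$ is a minor of $G$ if its vertices can be represented by disjoint connected *branch sets* in $G$, with adjacent vertices represented by adjacent sets.

**Lemma 4** *Let $\mathbf S_0$ be rigid, with spectrum in $[1,\kappa_0]$. Suppose that $H_0=H(\mathbf S_0)$ is a minor of a graph $G$ of maximum degree $\Delta$, with branch sets of size at most $\beta$. Then there is a rigid matrix $\mathbf S$, indexed by the union of the branch sets, whose Markov graph is a subgraph of $G$ and has $H_0$ as a minor. Its spectrum lies in $[1,\kappa]$, where $\kappa$ depends only on $\kappa_0$, $\beta$ and $\Delta$.*

**Proof** Choose a rooted spanning tree in each branch set, and let $\mathbf L$ be the Laplacian of this forest. Choose one edge of $G$ to represent each edge of $H_0$. Let $\mathbf E$ carry the diagonal entries of $\mathbf S_0$ at the roots and its off-diagonal entries on the chosen edges. Then $\|\mathbf E\|\le a:=(\Delta+1)\kappa_0$. Put

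$$\mathbf S=4\beta(\mathbf E+\tau\mathbf L),\qquad \tau=\beta^2(2\beta a^2+a+1).$$

Write $\mathbf x=\bar{\mathbf x}+\mathbf z$, where $\bar{\mathbf x}$ is constant on each branch set and agrees with $\mathbf x$ at the roots. Then $\bar{\mathbf x}'\mathbf E\bar{\mathbf x}\ge\|\bar{\mathbf x}\|^2/\beta$. The Cauchy–Schwarz inequality along the trees gives $\|\mathbf z\|^2\le\beta^2\mathbf x'\mathbf L\mathbf x$. Hence

$$\mathbf x'(\mathbf E+\tau\mathbf L)\mathbf x\ge\frac{\|\bar{\mathbf x}\|^2}{\beta}-2a\|\bar{\mathbf x}\|\|\mathbf z\|+(2\beta a^2+1)\|\mathbf z\|^2\ge\frac{\|\bar{\mathbf x}\|^2}{2\beta}+\|\mathbf z\|^2\ge\frac{\|\mathbf x\|^2}{4\beta}.$$

So the spectrum of $\mathbf S$ lies in $[1,4\beta(a+2\Delta\tau)]$.

In any cover of $H(\mathbf S)$, each tree lifts to disjoint copies of itself. Contracting these copies gives a cover of $H_0$. On vectors that are constant on each copy, the lifted form of $\mathbf S$ is $4\beta$ times the lifted form of $\mathbf S_0$. If it is non-negative, the cover of $H_0$ is trivial, and hence so is the cover of $H(\mathbf S)$. ■

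## 4. The Node Size Needed for Convergence

We now bound the required width from both sides in terms of the numbers $w_r(G)$.

### 4.1. Convergence on Thin Clusterings

**Theorem 1** *Let $0<\epsilon<1$ and $L=\lceil\sqrt{\kappa/2}\,\log(8\kappa^2/\epsilon)\rceil$. If the clustering is $(L+1)\rho$-thin, then GaBP-m converges for every $\mathbf S\in\mathcal M(G,\rho,\kappa)$, and:*

1. *$\|\boldsymbol\mu^{(n)}-\boldsymbol\mu\|\le\kappa\,\epsilon^n\|\boldsymbol\mu\|$ for all $n\geq0$.*
2. *$\|[\mathbf P_i^{(n)}]^{-1}-[\mathbf S^{-1}]_{ii}\|\le\epsilon$ for all $i$ and all $n\ge1$.*

The proof is in Appendix B. The bounds do not depend on the degree of $G$, the sizes of the clusters or the number of neighbors of a cluster. This independence is needed below, since these quantities can grow very quickly as a clustering is made thinner.

### 4.2. Necessity of Thin Clusterings

**Theorem 2** *Let $G$ be connected, with at least two vertices and maximum degree $\Delta$. Let $r\geq1$, and suppose that balls of radius $r+2$ have at most $N$ vertices.*

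1. *There is an $\mathbf S\in\mathcal M(G,2r+4,(N+1)^3)$ on which GaBP-m fails for every clustering of width less than $w_r(G)/(\Delta+1)$.*
2. *There is a diagonally dominant $\mathbf S\in\mathcal M(G,r,3)$ such that, for every clustering of width less than $w_r(G)$, some variance is underestimated by at least $(2N)^{-3}$ at every iteration.*

**Proof** 1. Take the two color classes of a spanning tree as parents and children. Let $F_y$ consist of $y$ and all parents within distance $r+2$ of $y$. Use the model (4) with $D=N-1$. It has range at most $2r+4$, and its row sums are at most $1+(N+2)(N-1)N\le(N+1)^3$.

Suppose that GaBP-m does not fail for a clustering of width $m$. By Proposition 1 and Lemma 3, every triangle inside a family is contractible. So every family meets at most two clusters.

Let $\varphi$ fix each parent and send each child to an adjacent parent. The non-empty sets $\varphi^{-1}(\mathcal C_i)$ form a clustering of width at most $(\Delta+1)m$. Given $u_1,u_2,u_3$ at pairwise distance at most $r$, choose a child $y$ within distance one of $u_1$. Then $\varphi(u_1),\varphi(u_2),\varphi(u_3)\in F_y$. The new clustering is therefore $r$-thin, and $w_r(G)\le(\Delta+1)m$.

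2. Let $\mathbf W$ be the adjacency matrix of the graph joining distinct vertices at distance at most $r$, and put $\mathbf S=2\mathbf I-\mathbf W/N$. We use the walk-sum comparison of Malioutov et al. (2006). By the Neumann series, the variance of $X_u$ is a sum over the closed walks at $u$, in which a walk of length $l$ contributes $\frac12(2N)^{-l}$.

The same expansion holds on a computation tree. The closed walks at the root copy of $u$ project injectively to contractible closed walks at $u$. So a non-contractible cycle of length $l$ through $u$, traversed in its two directions, causes a deficit of at least $(2N)^{-l}$. If the clustering is not $r$-thin, there is such a cycle with $l=3$. ■

### 4.3. The Characterization

**Theorem 3** *For a class $\mathcal G$ of finite connected graphs of bounded degree, the following are equivalent:*

1. *$\mathcal G$ has asymptotic dimension at most one.*
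2. *For all $\rho,\kappa$ and $\epsilon\in(0,1)$ there is an $m$ such that each $G\in\mathcal G$ has one clustering of width at most $m$ for which the conclusions of Theorem 1 hold on all of $\mathcal M(G,\rho,\kappa)$.*
3. *For all $\rho,\kappa$ there is an $m$ such that each model in $\mathcal M(G,\rho,\kappa)$, $G\in\mathcal G$, has a clustering of width at most $m$ for which GaBP-m converges.*
4. *Statement 3 holds with "does not fail" in place of "converges".*
5. *For all $\rho$ and $\epsilon>0$ there is an $m$ such that each diagonally dominant model in $\mathcal M(G,\rho,3)$, $G\in\mathcal G$, has a clustering of width at most $m$ for which all limiting variances are within $\epsilon$ of the exact ones.*

**Proof** Lemma 1 and Theorem 1 give $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ and $2\Rightarrow5$ are immediate. For fixed $r$, one value of $N$ in Theorem 2 serves the whole class. So each of statements 4 and 5 bounds $w_r$ on $\mathcal G$ for every $r$, and Lemma 1 gives statement 1. ■

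## 5. Lattices, Meshes and Butterflies

We apply the theory to three kinds of graphs. On the first two, convergence can require nodes as large as those of exact inference. On the third, the gap between the two is nearly as large as possible.

### 5.1. Lattices

On lattices, both lower bounds hold with range one.

**Theorem 4** *For each $d\ge2$ there are constants $\kappa_d$ and $c_d>0$ such that the following hold for every $\ell\geq2$.*

1. *There is an $\mathbf S\in\mathcal M([\ell]^d,1,\kappa_d)$ such that, for every clustering, GaBP-m either fails or gives the exact mean and variance of every variable after finitely many iterations. It fails whenever the width is less than $c_d\ell^{d-1}$.*
2. *Let $\mathbf W$ be the adjacency matrix of $[\ell]^d$ and let $\mathbf S=2\mathbf I-\mathbf W/(2d)$. For every clustering of width less than $\ell^{d-1}/(4d)$, some variance is underestimated by at least $(4d)^{-4}$ at every iteration.*

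The order $\ell^{d-1}$ is optimal in both parts. Parallel slices have this width and form a path, on which GaBP-m is exact.

**Proof** 1. Let $K$ be the graph of the standard triangulation of a cube with vertex set $[h]^d$, $h\geq2$. Its two-dimensional faces form a simply connected complex. Section 3.3 gives a rigid model on $K^+$, with condition number bounded in terms of $d$.

Appendix C shows that $K^+$ is a minor of $[\ell]^d$, with branch sets of bounded size, for some $h$ proportional to $\ell$. Apply Lemma 4, and make the unused sites independent with unit variance. The finitely many $\ell$ that are too small for this construction are covered by taking $\mathbf S=\mathbf I$ and decreasing $c_d$.

Suppose that GaBP-m does not fail. By Proposition 1 and rigidity, all closed walks of $H(\mathbf S)$ are contractible. Since $H(\mathbf S)$ has $[h]^d$ as a minor, Lemma 2 and (3) show that the width is at least $h^{d-1}/(4d)$.

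Moreover, the unwrapped model is a direct sum of copies of the components of $\mathbf S$. Every computation tree matrix is thus a direct sum of principal submatrices of $\mathbf S$, and is positive definite. For $n\ge k$ it contains in full each copy that meets the root. The mean and variance of each root variable are then exact.

2. Filling in the unit squares makes the lattice simply connected. By Lemma 2 and (3), some unit square is therefore not contractible. The walk-sum comparison in the proof of Theorem 2 applies with $N=2d$ and $l=4$. ■

### 5.2. Simply Connected Meshes

Let $G$ have maximum degree $\Delta$, and suppose that filling in its triangles makes it simply connected. This includes triangulations of a disc, a sphere or a ball. Lemma 2 gives $w_1(G)\ge(\mathrm{tw}(G)+1)/2$. By Theorem 2, some model of range six, with condition number bounded in terms of $\Delta$, requires width at least

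$$\frac{\mathrm{tw}(G)+1}{2(\Delta+1)}.$$

This order is again optimal. A graph of maximum degree $\Delta$ and treewidth $w\geq1$ has a clustering of width $O(\Delta w)$ whose cluster graph is a forest (Ding and Oporowski, 1995). Apply this to the graph joining vertices at distance at most $\rho$. For fixed $\rho$ and $\Delta$ its treewidth is $O(\mathrm{tw}(G))$, as one sees by replacing each vertex of each bag by its ball of radius $\rho$.

### 5.3. Butterflies

The butterfly has vertices $(t,x)$, with $0\le t\le h$ and $x\in\{0,1\}^h$. It joins $(t-1,x)$ to $(t,x')$ when $x$ and $x'$ agree outside bit $t$. Its degree is at most four, and $k=(h+1)2^h$.

Route from $(t,x)$ to $(t',x')$ through $(0,x)$ and $(h,x')$, keeping the bits fixed on the first and last legs. Each leg uses a given vertex for at most $k^2/2^h$ pairs. So (2) gives $\mathrm{tw}+1\ge2^h/6$, and a tree of clusters must have width at least of order $k/\log k$.

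Now cut the levels into slabs $ar\le t<(a+1)r$. Put two vertices of slab $a$ in the same cluster when their bits agree outside the positions $(a-1)r<t<(a+2)r$. A set of diameter at most $r$ meets at most two slabs, and at most one cluster in each. Hence

$$w_r\le r\,8^r\quad\text{for every }h.$$

This is a finite form of the fact that the lamplighter group has asymptotic dimension one (Gentimis, 2008). By Theorem 1, nodes whose size depends only on $\rho$, $\kappa$ and $\epsilon$ give convergence and $\epsilon$-accurate covariances on every butterfly.

## 6. Conclusion

Whether nodes of bounded size can always make GaBP-m converge is decided by the geometry of the graph. They can exactly when bounded clusters can be arranged so that no three come close together. The same condition decides whether the variances can be made uniformly accurate. On lattices of dimension two or more such meeting points cannot be avoided, and in the worst case enlarging the nodes does not bring convergence until they reach the order of the treewidth.

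These are worst-case results. The lower bounds on error concern the worst variable, and are compatible with the average improvements observed by Kamper et al. (2019). Our constants $\kappa_d$ are large, and the best values are unknown. For general graphs, the necessity part of Theorem 3 uses ranges greater than one, and we have not characterized the classes on which bounded nodes suffice for range one alone. Overlapping clusters, as in generalized belief propagation, are not covered.

## Appendix A. Proof of Proposition 1

We may assume that the cluster graph is connected. For a symmetric matrix, let $\nu(\cdot)$ be the number of negative eigenvalues. Let $n_+(\mathbf B)$ be the number of real eigenvalues of $\mathbf B$ in $[1,\infty)$, counted with algebraic multiplicity.

The following lemma is an inertia counterpart of the Ihara–Bass type determinant formulas that relate stability to the Bethe free energy (Watanabe and Fukumizu, 2011; Cseke and Heskes, 2011). A similar count over nodes and edges appears in the gap labeling of Banks et al. (2024).

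**Lemma 5** *Consider a fixed point for any symmetric matrix $\mathbf S$. There is an integer $\chi$ such that $|\nu(\mathbf S)-\chi|\le n_+(\mathbf B)$. If the model and the fixed point are lifted to a $q$-fold cover of the cluster graph, the same inequality holds there with $q\chi$ in place of $\chi$.*

**Proof** For each edge $e=ij$, let $r_e$ be the rank of $\mathbf S_{ij}$. Write $\mathbf S_{ij}=\mathbf U_{ij}\mathbf U_{ji}'$, where both factors have $r_e$ independent columns. Put $\boldsymbol\Theta_{ij}=\mathbf U_{ij}'\mathbf P_{ij}^{-1}\mathbf U_{ij}$. Then $\mathbf Q_{ji}=-\mathbf U_{ij}\boldsymbol\Theta_{ji}\mathbf U_{ij}'$, so

$$\mathbf U_{ij}'\mathbf P_{ij}^{-1}\mathbf P_i=(\mathbf I-\boldsymbol\Theta_{ij}\boldsymbol\Theta_{ji})\mathbf U_{ij}'.$$

The left side has full row rank. Thus $\mathbf K_{ij}=(\mathbf I-\boldsymbol\Theta_{ij}\boldsymbol\Theta_{ji})^{-1}$ exists, $\mathbf K_{ij}'=\mathbf K_{ji}$, and

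$$\mathbf U_{ij}'\mathbf P_i^{-1}=\mathbf K_{ij}\mathbf U_{ij}'\mathbf P_{ij}^{-1}.\tag{5}$$

In particular, $\mathbf K_{ij}\boldsymbol\Theta_{ij}=\mathbf U_{ij}'\mathbf P_i^{-1}\mathbf U_{ij}$ is symmetric.

The messages of the form $\mathbf v_{ji}=\mathbf U_{ij}\mathbf a_{ij}$ make up a $\mathbf B$-invariant subspace. On it, $\mathbf B$ acts by

$$(\mathbf B_0\mathbf a)_{ji}=-\mathbf U_{ij}'\mathbf P_{ij}^{-1}\sum_{t\in\mathcal N_i\setminus j}\mathbf U_{it}\mathbf a_{it}.$$

We compute in two ways the inertia of the quadratic form

$$\sum_i\mathbf x_i'\mathbf P_i\mathbf x_i+\sum_i\sum_{j\in\mathcal N_i}\big(\mathbf a_{ij}'\mathbf K_{ij}\boldsymbol\Theta_{ij}\mathbf a_{ij}-\mathbf a_{ij}'\mathbf K_{ij}\mathbf a_{ji}-2\mathbf x_i'\mathbf U_{ij}\mathbf a_{ij}\big).$$

Its $\mathbf a$-part has one diagonal block for each edge, namely

$$\mathbf N_e=\begin{bmatrix}\mathbf K_{ij}\boldsymbol\Theta_{ij}&-\mathbf K_{ij}\\-\mathbf K_{ji}&\mathbf K_{ji}\boldsymbol\Theta_{ji}\end{bmatrix},\qquad\mathbf N_e^{-1}=-\begin{bmatrix}\boldsymbol\Theta_{ji}&\mathbf I\\\mathbf I&\boldsymbol\Theta_{ij}\end{bmatrix}.$$

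Eliminating $\mathbf a$ leaves diagonal blocks $\mathbf P_i+\sum_j\mathbf U_{ij}\boldsymbol\Theta_{ji}\mathbf U_{ij}'=\mathbf S_{ii}$ and off-diagonal blocks $\mathbf U_{ij}\mathbf U_{ji}'=\mathbf S_{ij}$. This Schur complement is $\mathbf S$.

Eliminating $\mathbf x$ instead leaves, by (5), the matrix $\mathbf K(\mathbf B_0-\mathbf I)$, where $(\mathbf K\mathbf a)_{ij}=\mathbf K_{ij}\mathbf a_{ji}$. Additivity of inertia gives

$$\nu(\mathbf S)+\sum_e\nu(\mathbf N_e)=\sum_i\nu(\mathbf P_i)+\nu\big(\mathbf K(\mathbf B_0-\mathbf I)\big).$$

The matrix $\mathbf K$ is symmetric and invertible, with $\sum_er_e$ eigenvalues of each sign. Hence $\mathbf K(\mathbf B_0-\lambda\mathbf I)$ is symmetric for real $\lambda$, and has $\sum_er_e$ negative eigenvalues for large $\lambda$. As $\lambda$ decreases to $1$, this number changes only at eigenvalues of $\mathbf B_0$, and by at most their multiplicities. The inequality follows with

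$$\chi=\sum_i\nu(\mathbf P_i)+\sum_e\big(r_e-\nu(\mathbf N_e)\big).$$

On a $q$-fold cover, each term occurs $q$ times. ■

**Proof of Proposition 1** We show that either kind of fixed point forces $\tilde{\mathbf S}\succeq0$.

Suppose first that a proper fixed point exists. Restrict $\tilde{\mathbf S}$ to a ball of the covering tree, and add to each diagonal block the messages $\mathbf Q_{ti}$ that enter from outside the ball. Block elimination from the leaves to the center has pivots $\mathbf P_{ij}$ and finally $\mathbf P_i$. So the modified matrix is positive definite. The added messages are negative semidefinite, so the original restriction is positive definite too.

Suppose next that a stable fixed point exists. Then $\nu(\mathbf S)=n_+(\mathbf B)=0$, so $\chi=0$. The map $\mathcal A$ preserves the cone of positive semidefinite families. By the Perron–Frobenius theorem for cones, its spectral radius is an eigenvalue, and is therefore less than one. Writing $\mathbf I$ for the family of identity matrices, we obtain

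$$\alpha_n:=\sum_i\sum_{j\in\mathcal N_i}\mathrm{tr}\,(\mathcal A^n\mathbf I)_{ij}\longrightarrow0.$$

Assume that $\mathbf f'\tilde{\mathbf S}\mathbf f<0$ for some $\mathbf f$ supported in a ball of radius $h$ about a node above cluster $i$. Fix $n\ge h$. Since free groups are residually finite, the cluster graph has a finite cover of girth greater than $2n+2$. Let it be $q$-fold, and denote the lifted matrices by $\hat{\mathbf S}$ and $\hat{\mathbf B}$.

Each of the $q$ nodes above $i$ is the center of an induced copy of the ball. A greedy choice gives at least $cq$ such centers at pairwise distance greater than $2h+1$, where $c>0$ depends only on $h$ and the degrees of the cluster graph. The corresponding copies of $\mathbf f$ have disjoint, non-adjacent supports. Thus $\nu(\hat{\mathbf S})\ge cq$.

By the girth condition, each non-zero block of $\hat{\mathbf B}^n$ is the product of the matrices $\mathbf A_{ij}$ along a single non-backtracking path. Summing squared Frobenius norms over paths gives $\|\hat{\mathbf B}^n\|_F^2=q\alpha_n$. The squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. Lemma 5 now gives

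$$cq\le\nu(\hat{\mathbf S})\le n_+(\hat{\mathbf B})\le\|\hat{\mathbf B}^n\|_F^2=q\alpha_n.$$

This is impossible for large $n$. ■

## Appendix B. Proof of Theorem 1

We localize inverses by polynomial approximation, as in Demko et al. (1984). Put $\eta=\epsilon/(2\kappa^2)$. The Chebyshev polynomial of degree $L$ for the interval $[\frac12,\kappa]$, normalized to equal one at zero, is bounded on that interval by

$$2\left(\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}\right)^L\le2e^{-L\sqrt{2/\kappa}}\le\eta/2.$$

Write it as $1-xf(x)$. Then $f$ has degree less than $L$, and

$$\|\mathbf P^{-1}-f(\mathbf P)\|\le\eta\quad\text{whenever }\tfrac12\mathbf I\preceq\mathbf P\preceq\kappa\mathbf I.\tag{6}$$

A submatrix of $\mathbf S$ with disjoint row and column sets has norm at most $\kappa/2$, because it is also a submatrix of $\mathbf S-\frac\kappa2\mathbf I$.

### B.1. Separation of Interfaces

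For $j\in\mathcal N_i$, let $\Gamma_{ij}$ be the set of variables in $\mathcal C_i$ that have an $H(\mathbf S)$-neighbor in $\mathcal C_j$. Let $\boldsymbol\Pi_{ij}$ be the coordinate projection onto it. Then $\mathbf S_{ij}=\boldsymbol\Pi_{ij}\mathbf S_{ij}\boldsymbol\Pi_{ji}$ and $\mathbf Q_{ji}^{(n)}=\boldsymbol\Pi_{ij}\mathbf Q_{ji}^{(n)}\boldsymbol\Pi_{ij}$.

A walk in $H(\mathbf S)$ of length less than $L$ that starts in $\Gamma_{ij}$ stays in $\mathcal C_i\cup\mathcal C_j$ and avoids $\Gamma_{it}$ for $t\ne j$. Otherwise, adding at most one step at each end would give a walk of length at most $L+1$ that meets three clusters, contrary to thinness. In particular, the sets $\Gamma_{ij}$, $j\in\mathcal N_i$, are disjoint.

Let $\mathbf S_{-j}$ be $\mathbf S$ with cluster $j$ deleted. If $\mathbf x$ is supported on $\Gamma_{ij}$, then

$$f(\mathbf P_{ij}^{(n)})\mathbf x=f(\mathbf S_{ii})\mathbf x=f(\mathbf S_{-j})\mathbf x,\tag{7}$$

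where vectors are extended by zero. Indeed, for $l<L$ the vector $\mathbf S_{ii}^l\mathbf x$ is supported within $l$ steps of $\Gamma_{ij}$, so it is annihilated by $\mathbf Q_{ti}^{(n)}$ for $t\neq j$. Also, a walk of length less than $L$ from $\Gamma_{ij}$ that avoids $\mathcal C_j$ stays in $\mathcal C_i$. Induction on $l$ gives (7) for each monomial.

Since $\mathbf Q_{ji}^{(n)}$ maps into vectors supported on $\Gamma_{ij}$, the same induction shows that $[\mathbf P_i^{(n)}]^l\mathbf x$ is supported within $l$ steps of $\Gamma_{ij}$ for $l<L$. Hence

$$\boldsymbol\Pi_{ij}f(\mathbf P_i^{(n)})\boldsymbol\Pi_{it}=\mathbf 0\qquad(t\ne j).\tag{8}$$

### B.2. Convergence of the Precisions

We prove by induction that all $\mathbf Q_{ij}^{(n)}\preceq0$ and

$$\tfrac12\mathbf I\preceq\mathbf P_i^{(n)}\preceq\mathbf P_{ij}^{(n)}\preceq\kappa\mathbf I.\tag{9}$$

This holds for $n=0$. Assume it for $n$. Then $\mathbf Q_{ij}^{(n+1)}\preceq0$ by (1).

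Let $\mathbf R_j$ be the submatrix of $\mathbf S$ with rows in $\mathcal C_j$ and columns outside it. The exact marginal precision of cluster $j$ is

$$\mathbf P_j^*=([\mathbf S^{-1}]_{jj})^{-1}=\mathbf S_{jj}-\mathbf R_j\mathbf S_{-j}^{-1}\mathbf R_j'\succeq\mathbf I.$$

The algorithm computes $\mathbf P_j^{(n+1)}=\mathbf S_{jj}-\mathbf R_j\mathbf D^{-1}\mathbf R_j'$. Here $\mathbf D$ is block diagonal, with blocks $\mathbf P_{ij}^{(n)}$ for $i\in\mathcal N_j$ and identity blocks elsewhere. By (7), $f(\mathbf D)\mathbf R_j'=f(\mathbf S_{-j})\mathbf R_j'$. Applying (6) to $\mathbf D$ and to $\mathbf S_{-j}$ gives

$$\|\mathbf P_j^{(n+1)}-\mathbf P_j^*\|\le2\eta(\kappa/2)^2=\epsilon/4.$$

This proves (9) for $n+1$. It also gives $\|[\mathbf P_j^{(n+1)}]^{-1}-[\mathbf P_j^*]^{-1}\|\le\epsilon/2$, and hence part 2 of the theorem.

The precision update preserves the semidefinite order while (9) holds, and $\mathbf Q_{ij}^{(1)}\preceq\mathbf Q_{ij}^{(0)}$. So the precision messages decrease. They are bounded by (1) and (9), and therefore converge to a limit that satisfies (9).

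### B.3. Convergence of the Means

Define

$$\mathbf e_{ij}^{(n)}=\mathbf v_{ij}^{(n)}-\mathbf Q_{ij}^{(n)}\boldsymbol\mu_j+\mathbf S_{ji}\boldsymbol\mu_i,\qquad\mathbf e_i^{(n)}=\sum_{t\in\mathcal N_i}\mathbf e_{ti}^{(n)}.$$

Substituting $\boldsymbol b=\mathbf S\boldsymbol\mu$ into the updates gives

$$\boldsymbol\mu_i^{(n)}-\boldsymbol\mu_i=[\mathbf P_i^{(n)}]^{-1}\mathbf e_i^{(n)},\qquad\mathbf e_{ij}^{(n+1)}=-\mathbf S_{ji}[\mathbf P_{ij}^{(n)}]^{-1}(\mathbf e_i^{(n)}-\mathbf e_{ji}^{(n)}).\tag{10}$$

We now suppress the superscript $(n)$. The vector $\mathbf e_{ti}$ is supported on $\Gamma_{it}$, so $\|\mathbf e_i\|^2=\sum_t\|\mathbf e_{ti}\|^2$.

The matrix $\boldsymbol\Pi_{ij}\mathbf P_{ij}^{-1}\mathbf P_i=\boldsymbol\Pi_{ij}+\boldsymbol\Pi_{ij}\mathbf P_{ij}^{-1}\mathbf Q_{ji}$ is unchanged by right multiplication by $\boldsymbol\Pi_{ij}$. Therefore

$$\mathbf S_{ji}\mathbf P_{ij}^{-1}=(\mathbf S_{ji}\mathbf P_{ij}^{-1}\mathbf P_i)\,\boldsymbol\Pi_{ij}\mathbf P_i^{-1},$$

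and by (9) the factor in parentheses has norm at most $\kappa^2$. Put $\mathbf E_i=\mathbf P_i^{-1}-f(\mathbf P_i)$. By (8) and (10),

$$\|\mathbf e_{ij}^{(n+1)}\|\le\kappa^2\|\boldsymbol\Pi_{ij}\mathbf E_i(\mathbf e_i-\mathbf e_{ji})\|\le\kappa^2\big(\|\boldsymbol\Pi_{ij}\mathbf E_i\mathbf e_i\|+\eta\|\mathbf e_{ji}\|\big).$$

The projections $\boldsymbol\Pi_{ij}$, $j\in\mathcal N_i$, are mutually orthogonal. Hence

$$\Big(\sum_{j\in\mathcal N_i}\|\mathbf e_{ij}^{(n+1)}\|^2\Big)^{1/2}\le2\kappa^2\eta\|\mathbf e_i\|=\epsilon\|\mathbf e_i\|.$$

Let $\mathbf e^{(n)}$ stack all the $\mathbf e_{ij}^{(n)}$. Squaring and summing over $i$ gives $\|\mathbf e^{(n+1)}\|\le\epsilon\|\mathbf e^{(n)}\|$. Initially $\mathbf e_{ij}^{(0)}=\mathbf S_{ji}\boldsymbol\Pi_{ij}\boldsymbol\mu_i$, so $\|\mathbf e^{(0)}\|\le\frac\kappa2\|\boldsymbol\mu\|$. By (9) and (10),

$$\|\boldsymbol\mu^{(n)}-\boldsymbol\mu\|\le2\|\mathbf e^{(n)}\|\le\kappa\epsilon^n\|\boldsymbol\mu\|.$$

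Since $\mathbf e_{ij}^{(n)}$ and $\mathbf Q_{ij}^{(n)}$ converge, so does $\mathbf v_{ij}^{(n)}$. ■

## Appendix C. Branch Sets for Theorem 4

We realize $K^+$ as a minor of a $d$-dimensional lattice of side $O(h)$, with branch sets of size $O(1)$. The implied constants depend only on $d$.

### C.1. Two Dimensions

Take $K$ to be $[h]^2$ with the diagonals from $(a+1,b)$ to $(a,b+1)$. Tile $\mathbb Z^2$ with the bricks

$$(4a+2b,\,3b)+\{0,1,2,3\}\times\{0,1,2\}.$$

The branch set of the parent $(a,b)$ is its brick without the two corners at local positions $(3,2)$ and $(3,0)$. It is connected. It touches the branch sets of $(a+1,b)$, $(a,b+1)$ and $(a-1,b+1)$ at local positions $(3,1)$, $(2,2)$ and $(0,2)$ respectively.

The corner $(3,2)$ is adjacent to the branch sets of $(a,b)$, $(a+1,b)$ and $(a,b+1)$. The corner $(3,0)$ is adjacent to those of $(a,b)$, $(a+1,b)$ and $(a+1,b-1)$. These corners serve as the children of the two kinds of face. The bricks with $(a,b)\in[h]^2$ fit in a square of side $6h$.

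### C.2. Three or More Dimensions

Give each vertex of $K^+$ a *site* in $[h]^d$. A parent is its own site, and a child takes the site of one of its parents. Adjacent vertices have sites within sup-distance one, and each site is used a bounded number of times. We can therefore color the vertices with $0,\dots,M-1$, where $M\geq2$ depends only on $d$, so that distinct vertices with sites within sup-distance two have different colors.

The *cell* of $s\in\mathbb Z^d$ is $Ms+\{0,\dots,M-1\}^d$. The *box* of a vertex is the union of the $3^d$ cells around its site. With congruences modulo $M$, define subsets of $\mathbb Z^d$ by

$$Z_c=\{x_1\equiv c,\ x_3\equiv0\}\cup\{x_2\equiv c,\ x_3\equiv1\}\cup\{x_1\equiv x_2\equiv c\}.$$

These sets are disjoint for different colors $c$. The branch set of a vertex of color $c$ is the part of $Z_c$ in its box. It is connected: in the first three coordinates, the lines of the first two kinds link all the lines of the third kind, and the remaining coordinates are unrestricted.

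Vertices of equal color have disjoint boxes, so all branch sets are disjoint. The boxes of adjacent vertices, of colors $c$ and $c'$, share a cell. That cell contains the neighboring points with local coordinates $(c,c',0,0,\dots,0)\in Z_c$ and $(c,c',1,0,\dots,0)\in Z_{c'}$. All boxes fit in a cube of side $(h+2)M$.
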